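# Optimal Acceleration for Decentralized Optimization Over Periodic Graphs with Metropolis Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth strongly convex optimization over a network whose links follow a periodic timetable. Suppose that gossip with Metropolis weights reduces disagreement by a factor $1-\lambda$ in every $\tau$ rounds. Methods for general time-varying graphs pay the network factor $\tau/\lambda$. For period $\tau$, the analogy with Chebyshev acceleration suggests $\tau/\sqrt\lambda$. We show that for bounded degrees the optimal factor is $\min\{\tau/\lambda,\ \tau^{5/4}/\sqrt\lambda\}$. More generally, we determine it up to absolute constants as a function of $\tau$, $\lambda$, the period and the maximum degree. The upper bound comes from a new consensus procedure that sends one vector per link per round, and it yields accelerated deterministic and stochastic methods. The lower bound allows messages of any size and holds even when every graph is a matching.

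## I. Introduction

Many communication networks change according to a timetable. Satellites meet once per orbit, radio links share a channel in time slots, and computing clusters cycle through lists of pairwise exchanges. Such networks are usually analyzed as if their changes were arbitrary, which ignores any benefit of repetition.

We consider $n$ agents that jointly solve
$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x), \tag{1}$$
where $f_i$ is $L_i$-smooth and $\mu_i$-strongly convex. Agent $i$ can draw independent unbiased estimates of $\nabla f_i$ with variance at most $\sigma_i^2$. The global constants $L_g,\mu_g,\sigma_g^2$ are the averages of $L_i,\mu_i,\sigma_i^2$. The local constants are $L_l=\max_i L_i$ and $\mu_l=\min_i\mu_i>0$. In round $t$ the agents communicate along the edges of an undirected graph $\mathcal G^t$.

Rogozin, Bochko, Dvurechensky, Gasnikov and Lukoshkin [1] solve (1) in $\widetilde O(\kappa\sqrt{L_g/\mu_g})$ rounds, where the *network factor* $\kappa$ takes one of two values. On time-varying graphs they propose Metropolis weights, assume that every product of $\tau$ consecutive mixing matrices contracts by $1-\lambda$, and obtain $\kappa=O(\tau/\lambda)$. On a static graph they use Chebyshev acceleration and obtain $\kappa=1/\sqrt\lambda$.

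A timetable of period $\tau$ lies between these cases. The product over a window is a fixed matrix, but it is not symmetric, and the timetable cannot be run backwards to symmetrize it. We ask: *how much can Metropolis gossip on a periodic timetable be accelerated?*

### A. Related work

The optimal network factor for static graphs is due to Scaman et al. [2]; see [3] for a recent stochastic method. Conditions on windows of $\tau$ rounds appear in [4], [5]. For arbitrary graph sequences, Li and Lin [6] attain the factor $\tau/\lambda$ with no extra logarithm. Kovalev et al. [7] prove that $1/\lambda$ is optimal for $\tau=1$, using stars with a moving center.

Better factors are known when the graphs share a connected spanning subgraph [8], or when changes are small or rare [9]. On the other hand, changing two edges per round can already prevent acceleration [10]. Montijano et al. [11] give convergence conditions for Chebyshev iterations with non-symmetric or switching matrices. These results do not determine the complexity on a timetable, where every graph may be disconnected and all edges may change in every round. An elementary option there is to apply Chebyshev acceleration to the average of the matrices over a period. We show when this is optimal and improve on it otherwise.

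Several of our tools have precedents. The consensus sweep is successive over-relaxation [12] with parameter 2, applied to an energy that couples different phases of the period. Conserving a norm while spreading the error over many repetitions is also the principle of [13]. Lemma IV.2 extends Gao's union bound for projections [14] to a moving reference vector. The lower bound uses the function splitting of [2] and a moving cut as in [7]. Its transport mechanism was suggested by the dragging of a state by successive projections [15] and by non-reversible lifted chains [16].

### B. Our contributions

Let $p$ be the period and $\Delta$ the maximum degree. We prove that the optimal network factor has the following order.

| Period | Network factor | Attained by |
|---|---|---|
| $p\le\sqrt{\tau/\Delta}$ | $p\sqrt{\Delta\tau/\lambda}$ | accelerating the period average |
| $\sqrt{\tau/\Delta}\le p\le\lambda^{-1}\sqrt{\tau/\Delta}$ | $\Delta^{1/4}\tau^{3/4}\sqrt{p/\lambda}$ | the new sweep in Algorithm 2 |
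| $p\ge\lambda^{-1}\sqrt{\tau/\Delta}$ | $\tau/\lambda$ | plain gossip |

First, we give a consensus procedure with this cost. It also applies, with $\Delta=1$, to lazy weights on graphs of any degree. For $p=\tau$ and $\Delta=O(1)$, its cost is $O(\min\{\tau/\lambda,\tau^{5/4}/\sqrt\lambda\})$.

Second, we prove a matching lower bound using exact Metropolis weights. In particular, the factor $\tau/\lambda$ cannot be improved even for matchings that repeat every $O(\sqrt\tau/\lambda)$ rounds.

## II. Preliminaries

### A. Problem reformulation

Local copies of the variable form the rows of $\mathbf x\in\mathbb R^{n\times d}$. Problem (1) amounts to minimizing $F(\mathbf x)=\sum_i f_i(x_i)$ over matrices with equal rows. We write $\bar x$ for the average row and $\bar{\mathbf x}=\mathbf 1\bar x^\top$, and we use the Frobenius norm. Row $i$ of $\nabla^rF(\mathbf x)$ is the average of $r$ stochastic gradients of $f_i$ at $x_i$. The solution of (1) is $x^*$.

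### B. Consensus procedure

**Assumption II.1.** For known $\lambda\in(0,1)$ and positive integers $p$, $\tau$ and $\Delta\le\tau$, the mixing matrices satisfy the following for all $t$.

- *(Decentralized property)* $W^t_{ij}=0$ if $i\ne j$ are not adjacent in $\mathcal G^t$.
- *(Spectrum)* $W^t$ is symmetric, $W^t\mathbf 1=\mathbf 1$, and $-(1-1/\Delta)I\preceq W^t\preceq I$.
- *(Contraction)* $\|W^{t+\tau-1}\cdots W^t\mathbf x-\bar{\mathbf x}\|\le(1-\lambda)\|\mathbf x-\bar{\mathbf x}\|$ for all $\mathbf x$.
- *(Periodicity)* $W^{t+p}=W^t$.

The Metropolis matrix gives the edge $\{i,j\}$ weight $1/(1+\max\{d_i,d_j\})$, where $d_i$ is the current degree, and puts the remaining weight on the diagonal. If degrees are at most $\Delta$, its diagonal entries are at least $1/(\Delta+1)$. The spectral condition then follows from Gershgorin's theorem. Positive semidefinite mixing matrices, such as lazy Metropolis matrices, satisfy it with $\Delta=1$.

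The restriction $\Delta\le\tau$ loses nothing. For larger degrees, replace $W^t$ by $(1-\frac1{2\tau})W^t+\frac1{2\tau}I$. A new window product is a convex combination of non-expansive matrices in which the old product has weight at least $1/2$. The assumption therefore holds with $\Delta=\tau$ and $\lambda/2$ in place of $\lambda$.

Throughout the paper,
$$T=\frac\tau\lambda,\qquad \ell=\min\{\sqrt{\Delta\tau},\,\Delta p\},\qquad \kappa=\min\{T,\ \sqrt{Tp\ell}\}. \tag{2}$$
This $\kappa$ is the quantity in the table.

## III. Algorithm and main result

The outer loop is a constant-coefficient version of the method in [1]. The new part is the subroutine.

> **Algorithm 1: Decentralized stochastic AGD**
>
> Input: $\mathbf x^0=\mathbf u^0$ with equal rows, $\theta=\sqrt{\mu_g/L_g}$, and integers $N,r,q$.
>
> For $k=0,\dots,N-1$:
> 1. $\mathbf y^k=(\mathbf x^k+\theta\mathbf u^k)/(1+\theta)$.
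> 2. $\mathbf v^k=(1-\theta)\mathbf u^k+\theta\mathbf y^k-(\theta/\mu_g)\nabla^rF(\mathbf y^k)$.
> 3. Obtain $\mathbf u^{k+1}$ from $\mathbf v^k$ by $q$ successive calls of Algorithm 2.
> 4. $\mathbf x^{k+1}=(1-\theta)\mathbf x^k+\theta\mathbf u^{k+1}$.

Set $h=\min\{p,\lceil\sqrt{\tau/\Delta}\rceil\}$ and $B=\lceil p/h\rceil$. Cut one period into consecutive *slots* $S_1,\dots,S_B$ of at most $h$ rounds, and define
$$M_b=\frac12\Big(I+\frac1{|S_b|}\sum_{t\in S_b}W^t\Big).$$
To multiply by $M_b$, each agent sends the same vector throughout slot $b$ and accumulates the weighted vectors it receives.

> **Algorithm 2: Periodic consensus**
>
> Input: $\mathbf x$.
>
> If $p\ell>T$, apply $\mathbf x\leftarrow W^t\mathbf x$ for $\tau\lceil1/\lambda\rceil$ rounds and return $\mathbf x$.
>
> Otherwise set $\mathbf z_0=\mathbf x$ and $\mathbf z_1=\dots=\mathbf z_{B+1}=0$. In each of $J=\lceil10\sqrt{T\ell/p}\rceil$ periods:
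> 1. For $b=1,\dots,B$, during slot $b$, set $\mathbf z_b\leftarrow M_b(\mathbf z_{b-1}+\mathbf z_{b+1})-\mathbf z_b$.
> 2. Set $\mathbf z_0\leftarrow\mathbf z_1+\mathbf z_B-\mathbf z_{B+1}$, and then $\mathbf z_{B+1}\leftarrow\mathbf z_B$.
>
> Return $\frac1{Jp}\sum_{b=1}^B|S_b|\,\mathbf z_b$.

An agent stores $B+O(1)$ vectors. It needs only a clock, its own current weights and the four network parameters.

**Theorem III.1 (Consensus).** *Under Assumption II.1, Algorithm 2 takes at most $11\kappa$ rounds. Its output is $C\mathbf x$ for a matrix $C$ with $C\mathbf 1=\mathbf 1$, $\mathbf 1^\top C=\mathbf 1^\top$ and*
$$\|C\mathbf x-\bar{\mathbf x}\|\le\tfrac12\|\mathbf x-\bar{\mathbf x}\|.$$

**Theorem III.2 (Main result: upper bounds).** *Let Assumption II.1 hold.*

*(a) Let $\|\bar x^0-x^*\|\le R$, $\frac1n\sum_i\|\nabla f_i(x^*)\|^2\le\zeta^2$ and $0<\varepsilon\le L_gR^2$. Define*
$$\delta^2=\frac{\mu_g\varepsilon}{24L_l^2},\qquad D=\delta+\frac{\sigma_g+\zeta+L_l\big(\delta+R\sqrt{3L_g/\mu_g}\big)}{\sqrt{L_g\mu_g}}.$$
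*Run Algorithm 1 with*
$$N=\Big\lceil\frac2\theta\ln\frac{2L_gR^2}{\varepsilon}\Big\rceil,\qquad r=1+\Big\lfloor\frac{8\sigma_g^2}{n\varepsilon\sqrt{L_g\mu_g}}\Big\rfloor,\qquad q=\Big\lceil\log_2\frac D\delta\Big\rceil.$$
*Then $\mathbb Ef(\bar x^N)-f(x^*)\le\varepsilon$ and $\mathbb E\|\mathbf x^N-\bar{\mathbf x}^N\|^2\le n\delta^2$. The numbers of oracle calls per node and of rounds are, respectively,*
$$O\Big(\Big(\sqrt{\tfrac{L_g}{\mu_g}}+\tfrac{\sigma_g^2}{n\mu_g\varepsilon}\Big)\log\tfrac{2L_gR^2}{\varepsilon}\Big),\qquad O\Big(\kappa\sqrt{\tfrac{L_g}{\mu_g}}\,\log\tfrac{2L_gR^2}{\varepsilon}\,\log\tfrac D\delta\Big).$$

*(b) With exact gradients, the method ADOM+ of [7] with gossip matrix $I-C$ reaches squared distance $\varepsilon$ from the solution using $O(\sqrt{L_l/\mu_l}\log\frac1\varepsilon)$ gradients per node and $O(\kappa\sqrt{L_l/\mu_l}\log\frac1\varepsilon)$ rounds.*

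The lower bound concerns the standard class of *first-order decentralized algorithms* [2], [7] on the space of square-summable sequences. Each node holds a linear subspace, initially $\{0\}$. It may add, at no cost, gradients of $f_i$ or of its conjugate at points of that subspace. In each round it receives the entire subspaces of its neighbors. Its output must lie in its own subspace. Such algorithms need not use the mixing matrices.

**Theorem III.3 (Main result: lower bound).** *There are absolute constants $c_0,C_0$ with the following property. Let $p,\tau\ge c_0$, $1\le\Delta\le\tau$, $0<\lambda\le1/2$ and $L\ge2\mu>0$. There exist a graph sequence and $L$-smooth, $\mu$-strongly convex quadratics $f_i$ such that:*

- *all degrees are at most $\Delta$, and the Metropolis matrices satisfy Assumption II.1 with a period of at most $p$;*
- *every output $x$ of a first-order decentralized algorithm after $K$ rounds satisfies*
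$$\|x-x^*\|^2\ge\exp\Big(-5-C_0\frac K\kappa\sqrt{\frac\mu L}\Big)\|x^*\|^2.$$

Thus $\Omega(\kappa\sqrt{L/\mu}\log\frac1\varepsilon)$ rounds are necessary. Local and global constants coincide in this example. Hence the round count in Theorem III.2(b) is optimal up to a constant, and that in (a) is optimal up to the factor $\log(D/\delta)$.

## IV. Analysis of the algorithm

The analysis has two ingredients. The consensus component of each $\mathbf z_b$ grows linearly with the number of sweeps, while an energy of the disagreement components never increases. The contraction property then turns bounded energy into bounded disagreement.

### A. Energy of a sweep

Since $0\prec M_b\preceq I$, we may define
$$K_b:=2(M_b^{-1}-I)\succeq2(I-M_b)=\frac1{|S_b|}\sum_{t\in S_b}(I-W^t). \tag{3}$$

**Lemma IV.1.** *Throughout the sweeps of Algorithm 2,*
$$\mathcal E:=\sum_{b=1}^{B+1}\|\mathbf z_b-\mathbf z_{b-1}\|^2+\sum_{b=1}^B\langle\mathbf z_b,K_b\mathbf z_b\rangle\le\|\mathbf x\|^2.$$

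*Proof.* Equality holds initially. As a function of $\mathbf z_b$, for $1\le b\le B$, the energy equals
$$2\langle\mathbf z_b,M_b^{-1}\mathbf z_b\rangle-2\langle\mathbf z_b,\mathbf z_{b-1}+\mathbf z_{b+1}\rangle+\text{const}.$$
Step 1 reflects $\mathbf z_b$ through the minimizer $\frac12M_b(\mathbf z_{b-1}+\mathbf z_{b+1})$ of this quadratic, so it preserves $\mathcal E$. Step 2 replaces the first squared difference by the last one, and the last one by zero. ∎

### B. Contraction along a moving reference

**Lemma IV.2.** *For any $t_0$ and any matrices $\mathbf y_t$ with zero average row,*
$$\sqrt{\frac\lambda2}\,\|\mathbf y_{t_0}\|\le\sum_{t=t_0+1}^{t_0+\tau-1}\|\mathbf y_t-\mathbf y_{t-1}\|+\Big(2\Delta\sum_{t=t_0}^{t_0+\tau-1}\langle\mathbf y_t,(I-W^t)\mathbf y_t\rangle\Big)^{1/2}.$$

The proof is in Appendix A. We apply the lemma to a sequence that is constant on slots. Longer slots reduce our bound on the first term and increase our bound on the second. Balancing the two produces the exponent $5/4$.

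### C. Proof of the upper bounds

*1) Consensus subroutine.* We prove Theorem III.1. If $p\ell>T$, the algorithm takes at most $2T=2\kappa$ rounds and contracts by at least a factor $e$. Otherwise it takes $Jp\le10\kappa+p\le11\kappa$ rounds.

All operations are linear and preserve both the consensus subspace and its orthogonal complement, so we treat these separately. Suppose $\mathbf x$ has equal rows. By induction, after $j$ periods $\mathbf z_0=(j+1)\mathbf x$ and $\mathbf z_1=\dots=\mathbf z_{B+1}=j\mathbf x$. The output is therefore $\mathbf x$.

Now let $\bar x=0$. For the final values of the variables, put
$$E_1=\sum_{b=2}^B\|\mathbf z_b-\mathbf z_{b-1}\|^2,\qquad E_2=\sum_{b=1}^B\langle\mathbf z_b,K_b\mathbf z_b\rangle.$$
Lemma IV.1 gives $E_1+E_2\le\|\mathbf x\|^2$. Set $\mathbf y_t=\mathbf z_b$ for $t\in S_b$ and extend periodically. The jump from $\mathbf z_B$ back to $\mathbf z_1$ is at most the sum of the other jumps. Together with (3), this gives, over one period,
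$$\sum_t\|\mathbf y_t-\mathbf y_{t-1}\|\le2\sqrt{(B-1)E_1},\qquad\sum_t\langle\mathbf y_t,(I-W^t)\mathbf y_t\rangle\le hE_2.$$
Average Lemma IV.2 over the $p$ phases of $t_0$ and use concavity of the square root:
$$\sqrt{\frac\lambda2}\cdot\frac1p\sum_t\|\mathbf y_t\|\le\frac{2\tau}p\sqrt{(B-1)E_1}+\sqrt{\frac{2\Delta\tau hE_2}p}.$$

We have $(B-1)\tau/p\le\Delta h$. This is trivial for $B=1$. For $B>1$ it follows from $B-1\le p/h$ and $h^2\ge\tau/\Delta$. By Cauchy–Schwarz, the right side above is thus at most $\sqrt{6\Delta h\tau/p}\,\|\mathbf x\|$. Since $\Delta h\le2\ell$,
$$\|C\mathbf x\|\le\frac1{Jp}\sum_t\|\mathbf y_t\|\le\frac{\sqrt{24T\ell/p}}J\|\mathbf x\|\le\frac12\|\mathbf x\|.\qquad∎$$

*2) Outer loop.* Theorem III.2(a) follows by treating disagreement as an error in the gradient, as in [1]. Appendix B gives the details.

For part (b) we use [7, Theorem 4]. It concerns matrices $G$, not necessarily symmetric, with $G\mathbf 1=0$, $\mathbf 1^\top G=0$ and $\|Gx-x\|^2\le(1-1/\chi)\|x\|^2$ for $x\perp\mathbf 1$. It states that ADOM+ reaches squared distance $\varepsilon$ in $O(\chi\sqrt{L_l/\mu_l}\log\frac1\varepsilon)$ iterations. Each iteration uses $O(1)$ gradients per node and $O(1)$ products with $G$. By Theorem III.1, $G=I-C$ qualifies with $\chi=4/3$. ∎

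## V. Lower bound

We construct a timetable that transports values quickly down a line of nodes, so that gossip contracts well. In the upward direction, information moves slowly under every algorithm.

### A. The timetable

**Lemma V.1.** *There is an even absolute constant $s_0\ge192$ such that, on any finite node set, some sequence of $s_0$ matchings with Metropolis weights at least halves $\|x-\bar x\mathbf 1\|^2$ for every $x$.*

This is a standard consequence of the existence of expanders; see Appendix C.

Fix an even $s\ge s_0$, integers $Q\ge2$ and $g\ge1$, and a positive multiple $H$ of 12 with
$$H\le s\Delta/16. \tag{4}$$

The network has $m=gHQ$ *cells*, numbered $1,\dots,m$ from bottom to top. A cell consists of $s$ ordered *sites*. A site consists of $w$ nodes, where $w$ is the least power of $\Delta+1$ with $w\ge6H$. In each site we *mark* $\lfloor w/(6H)\rfloor$ nodes, a fraction between $1/(12H)$ and $1/(6H)$.

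Time is divided into *stages* of $3s$ rounds. In stage $j$, *block* $a\in\mathbb Z$ consists of the cells $i$ with
$$aQ\le i+j(Q-1)<(a+1)Q. \tag{5}$$
A block with $Q$ cells is *full*. At the next stage, a cell with $i+j(Q-1)=aQ$ stays in block $a$ and becomes its top cell. All other cells of block $a$ pass to block $a+1$.

A stage has three phases of $s$ rounds, padded with empty graphs where necessary.

1. **Site averaging.** Identify each site with $\{0,\dots,\Delta\}^e$. Here $e\le s$, because $(\Delta+1)^s\ge s\Delta\ge6H$. Use the cliques along one coordinate in each round. Their Metropolis matrices average the site exactly.
2. **Moving mirror.** In each full block, number the sites of the top cell $1,\dots,s$ and those of the bottom cell $s+1,\dots,2s$. In round $\nu=1,\dots,s$, the *mirror* consists of the sites $\alpha$ with $\nu<\alpha\le\nu+s$. Pair each such site $\alpha$ with site $2\nu+s+1-\alpha$, and join each pair by a $\Delta$-regular bipartite graph.
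3. **Weak mixing.** Apply Lemma V.1 to the marked nodes of each block.

All degrees are at most $\Delta$, and all edges lie inside blocks. The partition (5) depends only on $j\bmod Q$, so the timetable has period $3sQ$.

### B. Slow communication and fast gossip

Let $V_-$ and $V_+$ be the node sets of the bottom third and the top third of the cells.

**Lemma V.2.** *From any starting round, information needs at least $t_*=\frac34sgHQ$ rounds to travel from $V_-$ to $V_+$.*

*Proof.* Suppose it starts in stage $j$. Choose $i\in[m/3,m/3+Q)$ with $i\equiv j-1\pmod Q$. By (5), in stage $j+j'$ no edge joins cells $1,\dots,i+j'$ to higher cells. So the information is confined to those cells through that stage. Reaching $V_+$ takes at least $m/3-Q\ge m/4$ complete stages. ∎

**Lemma V.3.** *There is an absolute constant $C_1$ such that the product $P$ of the Metropolis matrices over any $H$ consecutive stages satisfies*
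$$\|Px\|^2\le\Big(1-\frac1{C_1Qg^2}\Big)\|x\|^2\qquad\text{for all }x\perp\mathbf 1.$$

The proof is in Appendix D. The mechanism is that a random walk inside the mirror is carried along with it. The walk's offset from the center of the mirror gains variance only $1/\Delta$ per round, so a ride lasts about $s\Delta$ stages.

### C. Putting the proof together

In addition to (4), we impose
$$3sQ\le p,\qquad6sH\le\tau,\qquad48C_1sHQg^2\le T. \tag{6}$$
The period is then at most $p$. Any $\tau$ consecutive rounds contain at least $\tau/(12sH)$ disjoint runs of $H$ complete stages, and all other rounds are non-expansive. By Lemma V.3, the window multiplies disagreement by at most
$$\exp\Big(-\frac\tau{24C_1sHQg^2}\Big)\le e^{-2\lambda}\le1-\lambda.$$
So Assumption II.1 holds.

Take $s=\max\{s_0,2\lfloor\ell/(12\Delta)\rfloor\}$. Then $s=\Theta(\ell/\Delta)$, $s\le s_0\sqrt\tau$ and $6s\le\max\{6s_0,p\}$. For a large enough $c_0$, the values $H=12$, $Q=2$, $g=1$ therefore satisfy (4) and (6). Increase first $H$, then $Q$, then $g$, each as far as these constraints allow. At the end $sHQg^2=\Theta(T)$, so
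$$t_*=\Theta\big(\sqrt{TsHQ}\big).$$

If the last constraint in (6) stopped $H$ or $Q$, then $sHQ=\Theta(T)$ and $t_*=\Omega(T)$. Otherwise $sQ=\Omega(p)$ and $H=\Omega(\min\{s\Delta,\tau/s\})=\Omega(\ell)$, where we used $\ell^2\le\Delta\tau$. In both cases $t_*=\Omega(\kappa)$.

Appendix E places the two halves of Nesterov's quadratic on $V_-$ and $V_+$ and shows that every output after $K$ rounds satisfies
$$\|x-x^*\|^2\ge\exp\big(-5-14\sqrt{\mu/L}\,K/t_*\big)\|x^*\|^2. \tag{7}$$
This proves Theorem III.3. ∎

## VI. Conclusion

We determined the optimal network factor for periodic timetables with Metropolis weights. In the worst case, repetition helps exactly when the period is small compared with $\lambda^{-1}\sqrt{\tau/\Delta}$. For period $\tau$, with bounded degrees or lazy weights, the factor is $\min\{\tau/\lambda,\tau^{5/4}/\sqrt\lambda\}$.

The lower bound is a worst-case statement over networks of unrestricted size, and it requires $p$ and $\tau$ to exceed an absolute constant. Particular timetables may admit faster methods. For $p=\tau$, Algorithm 2 stores about $\sqrt{\Delta\tau}$ vectors per node. We do not know whether constant memory suffices for the same rate.

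## Appendix

### A. Proof of Lemma IV.2

Take $t_0=0$ and set $\mathbf y_\tau=\mathbf y_{\tau-1}$. Write $A^t=I-W^t$ and $a_t=\langle\mathbf y_t,A^t\mathbf y_t\rangle$. Let $\mathbf u_0=\mathbf y_0$ and $\mathbf u_{t+1}=W^t\mathbf u_t$. By the spectral condition,
$$l_t:=\|\mathbf u_t\|^2-\|\mathbf u_{t+1}\|^2=\langle\mathbf u_t,A^t(I+W^t)\mathbf u_t\rangle\ge\langle\mathbf u_t,A^t\mathbf u_t\rangle/\Delta.$$
Cauchy–Schwarz for the form $A^t$ then gives
$$\|\mathbf u_{t+1}-\mathbf y_t\|^2-\|\mathbf u_t-\mathbf y_t\|^2=-l_t+2\langle A^t\mathbf u_t,\mathbf y_t\rangle\le-l_t+2\sqrt{\Delta l_ta_t}\le-\frac{l_t}2+2\Delta a_t.$$

Put $\Psi_t=\big(\|\mathbf u_t-\mathbf y_t\|^2+\frac12\sum_{t'<t}l_{t'}\big)^{1/2}$, so that $\Psi_0=0$. By the triangle inequality,
$$\Psi_{t+1}\le\sqrt{\Psi_t^2+2\Delta a_t}+\|\mathbf y_{t+1}-\mathbf y_t\|.$$
For nonnegative numbers, $\sqrt{(\alpha+\sqrt\beta)^2+\gamma}\le\alpha+\sqrt{\beta+\gamma}$. Induction therefore bounds $\Psi_\tau$ by the right side of the lemma. Finally, contraction gives $\Psi_\tau^2\ge\frac12\sum_tl_t\ge\frac\lambda2\|\mathbf y_0\|^2$. ∎

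### B. Proof of Theorem III.2(a)

Write $L=L_g$, $\mu=\mu_g$ and $\Phi(x,u)=f(x)-f(x^*)+\frac\mu2\|u-x^*\|^2$.

*Exact step.* Let $y=(x+\theta u)/(1+\theta)$, and set
$$\hat x=y-\nabla f(y)/L,\qquad\hat u=(1-\theta)u+\theta y-\theta\nabla f(y)/\mu.$$
The standard estimate [18] is $\Phi(\hat x,\hat u)\le(1-\theta)\Phi(x,u)$. Indeed, expanding the square and using smoothness gives
$$\Phi(\hat x,\hat u)\le f(y)-f(x^*)+\langle\nabla f(y),(1-\theta)x+\theta x^*-y\rangle+\tfrac\mu2\big((1-\theta)\|u-x^*\|^2+\theta\|y-x^*\|^2\big).$$
Now apply convexity between $y$ and $x$, and strong convexity between $y$ and $x^*$.

*Perturbed step.* Consensus preserves averages. Hence $(\bar x^k,\bar u^k)$ follows the step above with gradient $\nabla f(\bar y^k)+e+\xi$. The bias satisfies $\|e\|^2\le L_l^2\|\mathbf y^k-\bar{\mathbf y}^k\|^2/n$. Given the past, $\xi$ has mean zero and variance at most $\sigma_g^2/(nr)$.

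The function $\psi(v)=\Phi(\hat x-v/L,\hat u-\theta v/\mu)$ is nonnegative and $(2/L)$-smooth. Thus $\|\nabla\psi(0)\|^2\le4\psi(0)/L$, and conditionally on the past,
$$\mathbb E\psi(e+\xi)\le\Big(1+\frac\theta2\Big)\psi(0)+\frac{3\|e\|^2}{\theta L}+\frac{\sigma_g^2}{nrL}. \tag{8}$$

*Induction.* Let $|\mathbf a|=(\mathbb E\|\mathbf a-\bar{\mathbf a}\|^2/n)^{1/2}$ and $\Phi_k=\mathbb E\Phi(\bar x^k,\bar u^k)$. We claim that
$$|\mathbf x^k|,|\mathbf u^k|\le\delta,\qquad\Phi_k\le(1-\theta/2)^kLR^2+\varepsilon/2.$$
This holds for $k=0$. Assume it for $k$. Then $|\mathbf y^k|\le\delta$, so each of the last two terms of (8) has expectation at most $\theta\varepsilon/8$. This proves the bound on $\Phi_{k+1}$.

Also $\mathbb E\|\bar y^k-x^*\|^2\le2\Phi_k/\mu\le3LR^2/\mu$. Comparing gradients with their values at $x^*$ gives
$$|\nabla^rF(\mathbf y^k)|\le\sigma_g+\zeta+L_l\big(\delta+R\sqrt{3L/\mu}\big).$$
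Hence $|\mathbf v^k|\le D$. Theorem III.1 gives $|\mathbf u^{k+1}|\le2^{-q}D\le\delta$, and then $|\mathbf x^{k+1}|\le\delta$.

The claim at $k=N$ gives the stated accuracy. The cost is $Nr$ oracle calls per node and at most $11\kappa Nq$ rounds. ∎

### C. Proof of Lemma V.1

There are absolute constants $d_0,\gamma_0>0$ such that every finite node set carries a graph of maximum degree at most $d_0$ with
$$\sum_{\{i,j\}\in E}(x_i-x_j)^2\ge\gamma_0\|x-\bar x\mathbf 1\|^2\quad\text{for all }x.$$
For large sets this follows from [17], and for sets of bounded size a path suffices.

Split the edges into $2d_0$ matchings. Their Metropolis matrices $\Pi_b$ are orthogonal projections. Let $u_0=x$ and $u_b=\Pi_bu_{b-1}$. One pass decreases the squared norm by $\Lambda=\sum_b\|u_b-u_{b-1}\|^2$. Since $u_b$ lies in the range of $\Pi_b$, we have $\|x-\Pi_bx\|^2\le\|x-u_b\|^2\le2d_0\Lambda$. Therefore
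$$\gamma_0\|x-\bar x\mathbf 1\|^2\le2\sum_b\|x-\Pi_bx\|^2\le8d_0^2\Lambda.$$
A bounded number of passes halves the squared disagreement. ∎

### D. Proof of Lemma V.3

Let the stages be $j_1,\dots,j_2=j_1+H-1$, and count rounds from the start of stage $j_1$. Let $u_t$ be the gossip trajectory with $u_0=x\perp\mathbf 1$.

Rescale the counting measure on nodes, and with it the norm, so that each cell has mass 1. Let $X_t$ be the walk with transition matrices $W^t$ started from this measure, which is invariant. In this appendix $\mathbb E$ denotes integration over its paths, with total mass $m$.

Put $\eta=x(X_0)$ and $\Lambda=\|x\|^2-\|Px\|^2$. We must show that $\|x\|^2=O(Qg^2\Lambda)$. Since $u_t(X_t)$ is the conditional mean of $\eta$ given $X_t$,
$$\mathbb E(u_t(X_t)-\eta)^2=\|x\|^2-\|u_t\|^2\le\Lambda. \tag{9}$$
Let $a_j$ be the index of the block containing the walk in stage $j$. Then $a_{j+1}-a_j\in\{0,1\}$.

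**Step 1: block means.** Let $t_j$ be the start of phase 3 of stage $j$, and let $Y_{j,a}$ be the mean of $u_{t_j}$ over block $a$. The vector $u_{t_j}$ is constant on sites, because phase 1 makes it so and phase 2 preserves this property. The same fraction of every site is marked. By Lemma V.1, phase 3 therefore decreases the squared norm by at least
$$\frac1{24H}\,\mathbb E\big(u_{t_j}(X_{t_j})-Y_{j,a_j}\big)^2.$$
These decreases sum to at most $\Lambda$. Combining this with (9),
$$\sum_j\mathbb E(Y_{j,a_j}-\eta)^2\le48H\Lambda+2H\Lambda=50H\Lambda. \tag{10}$$

**Step 2: riding the mirror.** Suppose block $a$ is nonempty exactly in stages $j',\dots,j''$ of the run, with $j'<j''$. We show that the paths with $a_{j'}=\dots=a_{j''}=a$ have mass at least $1/6$.

By (5), the block is full in all stages strictly between $j'$ and $j''$. Consider the paths that end stage $j'$ in its bottom cell. They have total mass 1. Say that such a path *fails* if, in an intermediate stage, either

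- it is outside the mirror in some round of phase 2, or
- it is at a marked node when phase 3 starts.

A path that never fails ends each intermediate stage in the bottom cell, and so stays in block $a$.

For a walk at site $\alpha$ before mirror round $\nu$, define its offset by $z=\alpha-\nu-s/2$. The walk is in the mirror exactly when $-s/2<z\le s/2$. In that case its next offset is
$$z'=\begin{cases}-z&\text{with probability }\Delta/(\Delta+1),\\ z-1&\text{with probability }1/(\Delta+1).\end{cases}$$
Until a failure occurs, this rule continues across stages, since the bottom cell is renumbered as the next top cell.

Put $V=(z-\frac1{2\Delta})^2$. Direct expansion shows that the conditional mean increment of $V$ is exactly $1/\Delta$. Initially $z$ is uniform on $\{-s/2,\dots,s/2-1\}$, so the mean of $V$ is at most $s^2/12+1$. Outside the mirror, $V\ge s^2/4$. Stop at the first failure or after the last of the at most $Hs$ mirror rounds. By optional stopping and (4), first failures of the first kind have mass at most
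$$\frac{s^2/12+1+Hs/\Delta}{s^2/4}\le\frac13+\frac4{s^2}+\frac14<\frac23.$$
A first failure of the second kind occurs at a marked node of the bottom cell. By invariance of the measure, this has mass at most $1/(6H)$ per stage. The surviving mass is at least $1-2/3-1/6=1/6$.

**Step 3: one value per block.** Let $c_a$ be the average of $Y_{j,a}$ over the stages of the run in which block $a$ is nonempty. On every path from Step 2,
$$\sum_j(Y_{j,a}-\eta)^2\ge\sum_j(Y_{j,a}-c_a)^2.$$
The right side vanishes for blocks that are present in only one stage. So (10) gives $\sum_{a,j}(Y_{j,a}-c_a)^2\le300H\Lambda$. A block has mass at most $Q$, and hence
$$\Sigma:=\sum_j\mathbb E(c_{a_j}-\eta)^2\le100H\Lambda+600QH\Lambda. \tag{11}$$

**Step 4: comparing nearby blocks.** Call stage $j$ *central* if $j_1+H/3\le j\le j_2-H/3$. Let $\mathcal A$ be the set of blocks that are nonempty in some central stage. By (5), it is an interval of integers with $gH\le|\mathcal A|\le2gH$.

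Take $a,b\in\mathcal A$ with $0<b-a\le H/3$. The events $\{a_{j_1}\le a\}$ and $\{a_{j_2}\ge b\}$ have masses $\min\{m,n_1\}$ and $\min\{m,n_2\}$, where
$$n_1=(a+1)Q-1-j_1(Q-1),\qquad n_2=m+1-bQ+j_2(Q-1).$$
Membership in $\mathcal A$ gives $n_1,n_2\ge(Q-1)H/3\ge QH/6$. Moreover,
$$n_1+n_2-m=H(Q-1)+1-(b-a)Q\ge QH/6.$$
So the two events intersect in mass at least $\min\{m,n_1,n_2,n_1+n_2-m\}\ge QH/6$. Every path in the intersection visits both $a$ and $b$.

On such a path, use $(c_a-c_b)^2\le2(c_a-\eta)^2+2(c_b-\eta)^2$. Each index belongs to at most $2H/3$ pairs. Summing over pairs and integrating gives
$$\mathcal D:=\sum_{\substack{a,b\in\mathcal A\\0<b-a\le H/3}}(c_a-c_b)^2\le\frac6{QH}\cdot\frac{4H}3\,\Sigma=O(H\Lambda).$$

**Step 5: conclusion.** Cut $\mathcal A$ into at most $24g$ consecutive intervals with lengths between $H/12$ and $H/6$. All pairs within one interval or in two adjacent intervals occur in $\mathcal D$. Consequently:

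- the squared deviations of the $c_a$ from their interval means sum to $O(\mathcal D/H)$;
- the squared differences of adjacent interval means sum to $O(\mathcal D/H^2)$.

Let $c$ be the mean over the first interval. By Cauchy–Schwarz, every interval mean has squared distance $O(g\mathcal D/H^2)$ from $c$. Hence
$$\sum_{a\in\mathcal A}(c_a-c)^2=O(g^2\mathcal D/H)=O(g^2\Lambda).$$
By (11), some central stage $j$ has $\mathbb E(c_{a_j}-\eta)^2\le3\Sigma/H=O(Q\Lambda)$. Since $x$ has mean zero,
$$\|x\|^2\le\mathbb E(\eta-c)^2\le2\,\mathbb E(\eta-c_{a_j})^2+2Q\sum_{a\in\mathcal A}(c_a-c)^2=O(Qg^2\Lambda).\qquad∎$$

### E. Proof of (7)

We follow [2], [7], [18]. Write $x=(x_{[1]},x_{[2]},\dots)$ and set $x_{[0]}=1$. Define $f_i(x)=\frac\mu2\|x\|^2+\frac{L-\mu}4\phi_i(x)$, where
$$\phi_i(x)=\begin{cases}\sum_{j\ge0}(x_{[2j]}-x_{[2j+1]})^2,&i\in V_-,\\ \sum_{j\ge0}(x_{[2j+1]}-x_{[2j+2]})^2,&i\in V_+,\\0,&\text{otherwise.}\end{cases}$$
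Each $f_i$ is $L$-smooth and $\mu$-strongly convex. Since $|V_\pm|=n/3$, the minimizer of $f$ is $x^*_{[j]}=\rho^j$, where $\rho\in(0,1)$ solves $\rho+\rho^{-1}-2=6\mu/(L-\mu)$. In particular,
$$\ln(1/\rho)\le\rho^{-1/2}-\rho^{1/2}\le\sqrt{12\mu/L}.$$

Let $U_j$ be the span of the first $j$ coordinates. Both kinds of local gradient preserve $U_j$ for odd $j$ at nodes of $V_-$, for even $j$ at nodes of $V_+$, and for all $j$ elsewhere.

Thus a vector outside $U_{2j}$ can originate only in $V_-$. Such a vector must reach $V_+$ before any node can leave $U_{2j+1}$, and by Lemma V.2 this takes at least $t_*$ rounds. After $K$ rounds, all outputs therefore lie in $U_{2\lfloor K/t_*\rfloor+1}$. It follows that
$$\|x-x^*\|^2\ge\rho^{4K/t_*+2}\|x^*\|^2.$$
The bound on $\ln(1/\rho)$ and $\mu/L\le1/2$ give (7). ∎
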